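# The Sharp Loss of Lipschitz Deterministic Policies in Extended Mean Field Control with Nondegenerate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In extended mean field control, the coefficients depend on the joint law of state and action. A deterministic feedback policy confines this law to a graph. We determine how much value this can cost.

Let the state lie in $\mathbb R^n$ and the action in $[0,1]^d$. Suppose that the drift and volatility are bounded, that all data are Lipschitz for the 2-Wasserstein distance, and that the volatility is nondegenerate, smooth in the state and independent of the individual action. Then the worst-case loss of the best deterministic policy that is $L$-Lipschitz in the state has exact order $L^{-\min\{1/3,\,n/d\}}$. For the 1-Wasserstein distance, $1/3$ becomes $1/2$. No logarithm appears in any dimension.

The lower bound is attained by a single problem, in which drawing the action from a fixed distribution is optimal. The upper bound requires no convexity or separability, and holds for every square-integrable initial law. We also give dimension-dependent lower bounds for a reward with Lipschitz L-derivative, and for ReLU actors with unrestricted weights.

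## 1 Introduction

**Extended MFC.** In extended mean field control (MFC), a planner steers a continuum of agents who interact through their states and their actions. A representative agent has state $X_t\in\mathbb R^n$ and action $\alpha_t\in A\subset\mathbb R^d$. Its dynamics and reward depend on the joint law $\Gamma_t=\mathbb P_{(X_t,\alpha_t)}$.

**Learning with deterministic policies.** Cheng, Guo, Pham and Zhang [8] develop an actor–critic method for these problems. They search over Lipschitz deterministic feedbacks $\varphi(t,x,\mu)$, for which
$$\Gamma_t=(\mathrm{id},\varphi(t,\cdot,\mu_t))_\sharp\mu_t,\qquad \mu_t=\mathbb P_{X_t}.$$
Their policy gradient formula rests on this identity. The identity also says that, at each time, the measure $\Gamma_t$ on $\mathbb R^{n+d}$ is carried by an $n$-dimensional Lipschitz graph. A planner may want agents in the same state to act differently. Rapid switching in time need not achieve this, because the reward sees $\Gamma_t$ at each instant. We ask how close such policies can come to the optimal value, however they are trained.

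**Our work.** Take $A=[0,1]^d$ and $p\in\{1,2\}$, and set
$$\gamma_p=\min\Big\{\frac1{p+1},\frac nd\Big\}.$$
We consider data that are Lipschitz for the $p$-Wasserstein distance; $p=2$ is the metric used in [8]. The drift and volatility are bounded. The volatility is nondegenerate and smooth in the state. It may depend on $\Gamma_t$, but not on the individual action.

We first prove that the state–action flow of every admissible control can be tracked within $CL^{-\gamma_p}$ by a deterministic feedback that is $L$-Lipschitz in the state (Theorem 2.3). Such policies therefore lose at most $CL^{-\gamma_p}$ in value (Theorem 3.1).

We then give, for each $n,d,p$, one problem in which they lose at least $cL^{-\gamma_p}$ for all $L\ge1$ (Theorem 3.2). So for $p=2$, accuracy $\varepsilon$ requires in the worst case a Lipschitz constant of order $\varepsilon^{-\max\{3,d/n\}}$, and this order suffices.

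The dependence on $d/n$ survives two natural changes. There is a reward with Lipschitz L-derivative for which the loss has order $L^{-2\gamma_2}$ (Theorem 3.3). There is also a problem in which every clipped ReLU actor with $D$ hidden layers of width $N$ loses at least $c(N+1)^{-nD/d}$, whatever its weights (Theorem 3.4).

**Earlier work on feedback controls.** Pham and Wei [19] compare open-loop and Lipschitz feedback values through the Bellman equation. The closest result is due to Djete [11], building on [10]. He proves that open-loop and closed-loop values agree in extended MFC without convexity, for separable coefficients, a nondegenerate volatility $\sigma(t,x)$ and a common noise. These results give no rate. To our knowledge, neither a rate in $L$ nor a matching lower bound was known for extended MFC. We do not treat common noise. For the role of randomization in discrete time, see Motte and Pham [16].

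Our tracking argument repeatedly recouples two flows by optimal transport, and absorbs the mismatch through parabolic smoothing. Munoz [17] uses this scheme for the particle limit of standard MFC, with constant noise and the 1-Wasserstein distance. We need an estimate that also holds for the 2-Wasserstein distance and variable volatility. It combines coupling by change of measure [2, 24] with a comparison between $\mathcal W_2$ and a negative Sobolev norm, as in Peyre [18]. The distance to a target law is used as a test cost for convergence rates in [9].

**Earlier work on approximating measures.** Transport maps are dense among transport plans with a given atomless first marginal [20]. Approximation of a plan by constrained maps is studied in [23]. Space-filling constructions and volume lower bounds are familiar for generative networks and curves [5, 12, 25], and the counting argument in Theorem 3.4 is that of Bailey and Telgarsky [5]. The mass that a Lipschitz generator must place between two modes is quantified in [21].

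Our Theorem 2.1 approximates a joint law while keeping its first marginal fixed. It composes a space-filling parametrization with a Brenier map. An estimate of Carlier, Delalande and Mérigot [7] on convex functions then controls the jumps at all scales at once, which avoids a logarithm at $d=(p+1)n$.

**Notation.** We write $\mathcal P_2(E)$ for the probability measures on $E$ with finite second moment, $\mathcal W_p$ for the $p$-Wasserstein distance, and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. Matrices carry the operator norm, $|S|$ is the Lebesgue measure of a set $S$, and $B(y,\varrho)$ is a closed ball. Throughout, $A=[0,1]^d$ and $p\in\{1,2\}$. Constants $c,C>0$ depend only on $n$, $d$, the horizon $T$ and the bound $\Lambda$ below, and may change from line to line.

## 2 Tracking McKean–Vlasov dynamics by Lipschitz feedback

Fix $\mu_0\in\mathcal P_2(\mathbb R^n)$. An *admissible control* is a progressively measurable $A$-valued process $\alpha$ on any filtered probability space carrying an $n$-dimensional Brownian motion $W$ and an $\mathcal F_0$-measurable $\xi_0\sim\mu_0$. Private randomization is thus allowed. The state solves
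$$dX_t=b(t,X_t,\alpha_t,\Gamma^\alpha_t)\,dt+\sigma(t,X_t,\Gamma^\alpha_t)\,dW_t,\qquad X_0=\xi_0,\tag{2.1}$$
where $\Gamma_t^\alpha=\mathbb P_{(X_t,\alpha_t)}$. We write $\mu^\alpha_t=\mathbb P_{X_t}$.

**Assumption 2.1.** For some $\Lambda\ge1$:

1. The functions $b$ and $\sigma$ are continuous, bounded by $\Lambda$, and $\Lambda$-Lipschitz in all variables other than $t$. Here $\mathcal P_2(\mathbb R^n\times A)$ carries the metric $\mathcal W_p$.
2. The matrix $\sigma$ is invertible and is $C^3$ in $x$. Its inverse and its $x$-derivatives of order at most three are bounded by $\Lambda$.

For $L\ge1$, let $\mathscr P_L$ consist of the continuous maps $\varphi:[0,T]\times\mathbb R^n\times\mathcal P_2(\mathbb R^n)\to A$ that are $L$-Lipschitz in $x$, and uniformly $\mathcal W_2$-Lipschitz in $\mu$ with an arbitrary constant. The union of these classes is the class of Lipschitz policies in [8].

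Under Assumption 2.1, equation (2.1) is well posed, both for admissible controls and for feedbacks $\alpha_t=\varphi(t,X_t,\mathbb P_{X_t})$. In the second case we write $\Gamma_t^\varphi$ and $\mu_t^\varphi$. Both are continuous in $t$.

The first result concerns a single time. Let $\mathcal Q_\delta$ be the partition of $\mathbb R^n$ into the cubes $\delta(z+[0,1)^n)$, $z\in\mathbb Z^n$. For a probability measure $\mu$ with density $\rho$, set
$$K_\delta(\mu)=\delta^n\sum_{Q\in\mathcal Q_\delta}\|\rho\|_{L^\infty(Q)}\ \ge1.$$

**Theorem 2.1.** *Let $\delta\in\{1/2,1/4,1/8,\dots\}$ and $L\ge\delta^{-1/\gamma_p}$. Let $\Gamma\in\mathcal P_2(\mathbb R^n\times A)$ have an absolutely continuous first marginal $\mu$ with $K_\delta(\mu)<\infty$. Then there is an $L$-Lipschitz map $\phi:\mathbb R^n\to A$ such that*
$$\mathcal W_p\big((\mathrm{id},\phi)_\sharp\mu,\Gamma\big)\le C\,K_\delta(\mu)^{1/p}\,\delta .$$

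The usual stability estimate for an $L$-Lipschitz feedback has a constant exponential in $L$, so it cannot propagate this error. The next estimate does not involve $L$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds. Let $\alpha$ be admissible, let $\varphi\in\mathscr P_L$, and put $w(s)=\mathcal W_p(\Gamma^\varphi_s,\Gamma_s^\alpha)$. Then for all $t\in[0,T]$,*
$$\mathcal W_p(\mu_t^\varphi,\mu_t^\alpha)\le C\int_0^t\frac{w(s)}{\sqrt{t-s}}\,ds+C\Big(\int_0^tw(s)^2ds\Big)^{1/2}.\tag{2.2}$$

Together, the two results yield a quantitative mimicking theorem.

**Theorem 2.3.** *Suppose Assumption 2.1 holds. For every admissible $\alpha$ and every $L\ge1$, there is $\varphi\in\mathscr P_L$, depending only on $(t,x)$, such that*
$$\sup_{t\le T}\mathcal W_p(\mu_t^\varphi,\mu_t^\alpha)+\Big(\int_0^T\mathcal W_p(\Gamma_t^\varphi,\Gamma_t^\alpha)^2dt\Big)^{1/2}\le CL^{-\gamma_p}.$$

The constant is independent of $\alpha$ and $\mu_0$. In particular, $\mu_0$ may be a Dirac mass.

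## 3 The Loss of Deterministic Policies in Extended MFC Problems

### 3.1 Problem formulation

The planner maximizes
$$J(\alpha)=\mathbb E\Big[\int_0^Tr(t,X_t,\alpha_t,\Gamma_t^\alpha)\,dt+g(X_T,\mu_T^\alpha)\Big].$$
A discount factor can be absorbed into $r$ and $g$. Define
$$V^*=\sup_{\alpha\text{ admissible}}J(\alpha),\qquad V_L=\sup_{\varphi\in\mathscr P_L}J(\varphi).$$

**Assumption 3.1.** Assumption 2.1 holds. The functions $r$ and $g$ are continuous and $\Lambda$-Lipschitz in all variables other than $t$, with the metric $\mathcal W_p$ on measures.

### 3.2 The sharp rate

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Then $0\le V^*-V_L\le CL^{-\gamma_p}$ for all $L\ge1$.*

In particular, $V^*$ is also the value over controls adapted to $(\xi_0,W)$, which is the formulation in [8].

For the lower bounds we use the dynamics
$$b=0,\qquad \sigma=I,\qquad \mu_0=\mathcal N(0,I).\tag{3.1}$$
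The state law is then $\mu_t=\mathcal N(0,(1+t)I)$ under every control. Given a probability measure $\nu$ on $A$, take
$$r(t,x,a,\Gamma)=-\mathcal W_p(\Gamma,\mu_t\otimes\nu),\qquad g=0.\tag{3.2}$$
The planner wants the same mix $\nu$ of actions at every location. Assumption 3.1 holds with $\Lambda=1$. Drawing one action from $\nu$, independently of $(\xi_0,W)$, and keeping it until time $T$ attains $V^*=0$.

Let $\nu_{\rm two}$ be the uniform law on $\{0,e_1\}$, and let $\nu_{\rm unif}$ be the uniform law on $A$. Put $\nu_p=\nu_{\rm two}$ if $d\le(p+1)n$, and $\nu_p=\nu_{\rm unif}$ otherwise.

**Theorem 3.2.** *In the problem (3.1)–(3.2) with $\nu=\nu_p$, we have $V^*-V_L\ge cL^{-\gamma_p}$ for all $L\ge1$.*

The two regimes have different causes. To mix two actions at spatial scale $\delta$, a policy must give intermediate actions to a fraction of order $1/(L\delta)$ of the population. Balancing $\delta^p$ against $1/(L\delta)$ gives the exponent $1/(p+1)$. To imitate $\nu_{\rm unif}$, its graph must come within $\delta$ of most points, which requires $L^n\delta^d\ge c$. Theorem 3.1 shows that no worse obstruction exists under Assumption 3.1.

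### 3.3 Differentiable rewards and neural actors

Policy gradient methods differentiate the reward in the measure, and (3.2) is not differentiable. Consider instead $g=0$ and $r=-F_t(\Gamma)$, where
$$F_t(\Gamma)=\sup_{\Gamma'\in\mathcal P_2(\mathbb R^{n+d})}\big\{\mathcal W_2(\Gamma',\mu_t\otimes\nu_2)^2-2\mathcal W_2(\Gamma,\Gamma')^2\big\}.\tag{3.3}$$

**Theorem 3.3.** *The function $F$ is continuous and has quadratic growth. Each $F_t$ is L-differentiable, and the gradient of its lift to $L^2$ is 4-Lipschitz. In the problem (3.1), (3.3), for all $L\ge1$,*
$$cL^{-2\gamma_2}\le V^*-V_L\le CL^{-2\gamma_2}.$$

The next bound places no restriction on the size of the weights.

**Theorem 3.4.** *Consider (3.1)–(3.2) with $\nu=\nu_{\rm unif}$, and let $\varphi\in\bigcup_L\mathscr P_L$. Suppose that for every $(t,\mu)$, the map $\varphi(t,\cdot,\mu)$ is a ReLU network with $D$ hidden layers of width at most $N$, followed by projection onto $A$. Then*
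$$V^*-J(\varphi)\ge c\,(N+1)^{-nD/d}.$$

Features of $t$ and $\mu$ fed to the first layer only change its biases. The theorem therefore covers the default actor architecture of [8], with its output clipped to $A$.

**Scope.** Our upper bounds do not cover degenerate noise, unbounded actions, or a volatility that depends on the individual action. For differentiable rewards, we determine the rate in one example and not the worst case over a class. The lower bounds concern the policy class of [8] and do not contradict its gradient formulas. We do not claim that the examples satisfy the $C^{1,2}$ hypothesis under which those formulas are proved.

## 4 Proofs

### 4.1 Proofs of Technical Results

We begin by embedding a grid of actions into the state space. For $\delta=2^{-k}$ with $k\ge1$, let $A_\delta=\{0,\delta,\dots,1-\delta\}^d$.

**Lemma 4.1.** *There is a map $G:A_\delta\to\mathbb R^n$ such that, for all $a,a'\in A_\delta$,*
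$$|G(a)-G(a')|\ge|a-a'|^{p+1},\qquad |G(a)|\le C\delta^{\,p+1-1/\gamma_p}.$$

*Proof.* Suppose first that $d\le(p+1)n$, so that $1/\gamma_p=p+1$. There is a Peano curve from $[0,1]$ onto $[0,1]^{p+1}$ that is Hölder with exponent $1/(p+1)$ [15]. The product of $n$ copies, followed by a coordinate projection, maps $[0,1]^n$ onto $A$ with the same exponent. Take $G$ to be a large constant times a right inverse.

Now suppose that $\kappa:=(p+1)n/d<1$. List the $kd$ binary digits of $a$: first the leading digit of each coordinate, then the second digit of each, and so on. Pad the list with zeros to length $nM$, where $M=\lceil kd/n\rceil$. Deal the digits in turn to $n$ strings of length $M$.

Place all binary strings of length $M$ on $[0,\infty)$ in lexicographic order, starting at $0$. Leave a gap $2^{-\kappa m}$ between consecutive strings that first differ in digit $m$. There are $2^{m-1}$ such gaps, so the total length is at most
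$$C2^{(1-\kappa)M}\le C\delta^{p+1-d/n}.$$
Any two strings that first differ in digit $m$ have a gap $2^{-\kappa m}$ between them.

Let $G_i(a)$ be the position of the $i$th string of $a$. Suppose the earliest binary place at which some coordinates of $a$ and $a'$ differ is $j$. Then $|a-a'|\le\sqrt d\,2^{1-j}$, and one of their strings differs in a digit $m\le\lceil jd/n\rceil$. Hence $|G(a)-G(a')|\ge\frac12\,2^{-(p+1)j}$. Multiplying $G$ by a constant completes the proof. ∎

The second case also follows from the sharp Hölder surjections between cubes constructed in [4, 22].

The next estimate appears, with other constants, in the proof of [7, Theorem 2.1]. Recall that the Laplacian of a convex function is a nonnegative measure.

**Lemma 4.2.** *Let $u:\mathbb R^n\to\mathbb R$ be convex. Let $v\in\partial u(y)$, $v'\in\partial u(z)$ and $|y-z|\le\varrho$, with $\varrho>0$. Then*
$$\Delta u\big(B(y,2\varrho)\big)\ge c\varrho^{n-1}|v-v'|.$$

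*Proof.* After translating and subtracting an affine function, we may assume $y=0$, $u(0)=0$ and $v=0$. Then $u\ge0$, and therefore $u(x)\ge(v'\cdot x-\varrho|v'|)_+$. If $m(s)$ is the mean of $u$ on the sphere of radius $s$, it follows that $m(2\varrho)\ge c\varrho|v'|$.

For smooth convex $u$, the function $m$ is convex, and the divergence theorem gives
$$m(s)-m(0)\le sm'(s)=c_ns^{2-n}\Delta u(B(0,s)).$$
The inequality between the outer terms extends to every convex $u$ by mollification. Take $s=2\varrho$. ∎

In the next two lemmas, $\varsigma:[0,T]\times\mathbb R^n\to\mathbb R^{n\times n}$ is continuous, is bounded by $\Lambda$, and satisfies Assumption 2.1(2). Let $Z^{s,x}$ solve $dZ_v=\varsigma(v,Z_v)dW_v$ with $Z_s=x$. Fix $t\le T$ and $f\in C_b^\infty(\mathbb R^n)$, and set
$$u(s,x)=\mathbb Ef(Z_t^{s,x}),\qquad H(s,x)=\|\nabla f(Z_t^{s,x})\|_{3/2}.$$
Then $u$ is a $C^{1,2}$ solution of the backward Kolmogorov equation, with bounded derivatives. Moreover $\nabla u(s,x)=\mathbb E[\Phi_t^\top\nabla f(Z_t^{s,x})]$, where the Jacobian $\Phi$ solves
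$$d\Phi_v=\sum_j\nabla\varsigma_j(v,Z_v^{s,x})\Phi_v\,dW_v^j,\qquad\Phi_s=I,$$
and $\varsigma_j$ is the $j$th column of $\varsigma$.

**Lemma 4.3.** *For $s<t$ and $x,y\in\mathbb R^n$, we have $|\nabla u(s,x)|\le CH(s,x)$ and*
$$|\nabla u(s,x)-\nabla u(s,y)|\le C\frac{|x-y|}{\sqrt{t-s}}\big(H(s,x)+H(s,y)\big).$$

*Proof.* The first bound follows from Hölder's inequality and $\|\Phi_t\|_3\le C$. Put $\tau=t-s$ and $\eta=|x-y|/\sqrt\tau$. By the first bound, we may assume $\eta<1$. Below, $q\ge2$ is arbitrary and $C_q$ may also depend on $q$.

*The coupling.* Write $Z=Z^{s,x}$, and let $M$ solve
$$dM_v=\frac{\varsigma(v,Z_v+(t-v)M_v)-\varsigma(v,Z_v)}{t-v}\,dW_v,\qquad M_s=\frac{y-x}\tau .$$
The coefficient is $C$-Lipschitz in $M_v$ and vanishes at $M_v=0$. Hence $\|\sup_v|M_v|\|_q\le C_q\eta\tau^{-1/2}$.

Let $\vartheta$ be the first time at which $|M|=\tau^{-1/2}$, and let $E$ be the event that this does not occur in $[s,t]$. Markov's inequality gives $\mathbb P(E^c)\le C\eta^6$. Let $Z'$ solve
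$$dZ'_v=-M_v\mathbf 1_{\{v<\vartheta\}}dv+\varsigma(v,Z_v')dW_v,\qquad Z'_s=y.$$
The process $Z_v+(t-v)M_v$ solves the same equation until $\vartheta$. Thus $Z_t'=Z_t$ on $E$.

*The change of measure.* Put $\theta_v=\varsigma(v,Z_v')^{-1}M_v\mathbf 1_{\{v<\vartheta\}}$ and $\Theta=(\int_s^t|\theta_v|^2dv)^{1/2}$. Then $\Theta\le\Lambda$ and $\|\Theta\|_q\le C_q\eta$. The density
$$R=\exp\Big(\int_s^t\theta_v\cdot dW_v-\tfrac12\Theta^2\Big)$$
and its inverse have moments of each order bounded by constants. The Burkholder–Davis–Gundy (BDG) and Cauchy–Schwarz inequalities give $\|R-1\|_q\le C_q\eta$.

Under $R\,\mathbb P$, the process $Z'$ solves the driftless equation driven by the Brownian motion $W-\int\theta\,dv$. Let $\Phi'$ be the corresponding Jacobian:
$$d\Phi'_v=\sum_j\nabla\varsigma_j(v,Z_v')\Phi_v'\,(dW_v^j-\theta_v^jdv),\qquad \Phi'_s=I.$$
Then $\nabla u(s,y)=\mathbb E[R\,\Phi_t'^\top\nabla f(Z_t')]$. The moments of $\sup|\Phi'|$ are bounded under $R\,\mathbb P$, and hence under $\mathbb P$. The BDG and Gronwall inequalities give
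$$\|\sup|Z'-Z|\|_q\le C_q\|\Theta\|_q\le C_q\eta,$$
$$\|\Phi_t'-\Phi_t\|_q\le C_q\big\|(\sup|Z'-Z|+\Theta)\sup|\Phi'|\big\|_q\le C_q\eta .$$

*Conclusion.* We have
$$\begin{aligned}\nabla u(s,y)-\nabla u(s,x)={}&\mathbb E[\mathbf 1_E(R\Phi_t'-\Phi_t)^\top\nabla f(Z_t)]-\mathbb E[\mathbf 1_{E^c}\Phi_t^\top\nabla f(Z_t)]\\&+\mathbb E[\mathbf 1_{E^c}R\,\Phi_t'^\top\nabla f(Z_t')].\end{aligned}$$
By Hölder's inequality with exponents $3$ and $3/2$, the first two terms are at most $C\eta H(s,x)$ in norm. The same inequality under $R\,\mathbb P$ bounds the third by
$$\mathbb E[\mathbf 1_{E^c}R|\Phi_t'|^3]^{1/3}H(s,y)\le C\,\mathbb P(E^c)^{1/6}H(s,y)\le C\eta H(s,y).\qquad∎$$

**Lemma 4.4.** *For $i=1,2$, let $dX^i_s=\beta_s^ids+\varsigma(s,X_s^i)dW_s^i$ with $X_0^i\sim\mu_0$, possibly on different spaces. Assume that $\beta^i$ is progressively measurable and $|\beta^i|\le\Lambda$. Put $\omega(s)=\mathcal W_p(\mathbb P_{(X_s^1,\beta_s^1)},\mathbb P_{(X_s^2,\beta_s^2)})$. Then*
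$$\mathcal W_p(\mathbb P_{X_t^1},\mathbb P_{X_t^2})\le C\int_0^t\frac{\omega(s)}{\sqrt{t-s}}\,ds.$$

*Proof.* Write $m_i=\mathbb P_{X_t^i}$ and $m=m_1+m_2$. Let $p'\in\{\infty,2\}$ be conjugate to $p$. Set $[f]=\sup|\nabla f|$ if $p=1$, and $[f]=\|\nabla f\|_{L^2(m)}$ if $p=2$. We claim that
$$\|H(s,X_s^i)\|_{p'}\le C[f].\tag{4.1}$$
This is clear for $p=1$. For $p=2$, let $R^i$ be the Girsanov density that removes the drift of $X^i$ on $[s,t]$. Its conditional fourth moment is bounded, so
$$H(s,X_s^i)^{3/2}=\mathbb E\big[R^i|\nabla f(X_t^i)|^{3/2}\,\big|\,\mathcal F_s\big]\le C\,\mathbb E\big[|\nabla f(X_t^i)|^2\,\big|\,\mathcal F_s\big]^{3/4}.$$
Raising to the power $4/3$ and taking expectations gives (4.1).

Since the initial laws agree, Itô's formula yields
$$\int f\,d(m_2-m_1)=\int_0^t\Big(\mathbb E[\beta_s^2\cdot\nabla u(s,X_s^2)]-\mathbb E[\beta_s^1\cdot\nabla u(s,X_s^1)]\Big)ds.$$
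For each $s$, evaluate the integrand on a coupling that attains $\omega(s)$. Lemma 4.3, Hölder's inequality and (4.1) give
$$\Big|\int f\,d(m_2-m_1)\Big|\le S\,[f],\qquad S:=C\int_0^t\frac{\omega(s)}{\sqrt{t-s}}\,ds.$$

For $p=1$, Kantorovich–Rubinstein duality finishes the proof.

For $p=2$, the Riesz theorem gives a vector field $v$ with $\|v\|_{L^2(m)}\le S$ and $\int f\,d(m_2-m_1)=\int v\cdot\nabla f\,dm$ for all $f\in C_b^\infty$. The curve $\bar m_\lambda=(1-\lambda)m_1+\lambda m_2$ therefore solves the continuity equation with velocity $v_\lambda=v\,dm/d\bar m_\lambda$. Since $\bar m_\lambda\ge\min(\lambda,1-\lambda)\,m$,
$$\|v_\lambda\|_{L^2(\bar m_\lambda)}\le S\min(\lambda,1-\lambda)^{-1/2}.$$
The $\mathcal W_2$-length of a solution of the continuity equation is at most the integral of this norm [1, Theorem 8.3.1]. Hence $\mathcal W_2(m_1,m_2)\le2\sqrt2\,S$. ∎

The last lemma contains the two obstructions.

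**Lemma 4.5.** *Let $\mu=\mathcal N(0,(1+t)I)$ with $t\in[0,T]$. Let $\phi:\mathbb R^n\to A$ be $L$-Lipschitz with $L\ge1$, and put $\Gamma=(\mathrm{id},\phi)_\sharp\mu$. Then*
$$\mathcal W_p(\Gamma,\mu\otimes\nu_{\rm unif})\ge cL^{-n/d},\qquad \mathcal W_p(\Gamma,\mu\otimes\nu_{\rm two})\ge cL^{-1/(p+1)}.$$

*Proof.* On $[0,1]^n$, the density of $\mu$ lies between a constant $c_0=c_0(n,T)>0$ and $1$.

*Uniform target.* Let $U_\varepsilon$ be the set of points of $[0,1]^{n+d}$ within distance $\varepsilon$ of the graph of $\phi$. Any coupling moves the rest of this cube by at least $\varepsilon$. Thus
$$|U_\varepsilon|\le\tfrac12\quad\Longrightarrow\quad\mathcal W_p(\Gamma,\mu\otimes\nu_{\rm unif})\ge c_0\varepsilon/2.\tag{4.2}$$
For $\varepsilon\le1$, only the part of the graph above $[-1,2]^n$ matters. Cover $[-1,2]^n$ by at most $(4L/\varepsilon)^n$ cubes of side $\varepsilon/L$. Above each, the graph has diameter at most $C\varepsilon$. Hence $|U_\varepsilon|\le CL^n\varepsilon^d$, and (4.2) applies with $\varepsilon=cL^{-n/d}$.

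*Two-point target.* Divide $[0,1]^n$ into cubes of side $\delta=1/\lceil L^{1/(p+1)}\rceil$, and put $\kappa=2^{-n-2}c_0$. Call a cube $Q$ *mixed* if both $Q\cap\{\phi_1\le1/3\}$ and $Q\cap\{\phi_1\ge2/3\}$ have volume at least $\kappa\delta^n$. Take an optimal coupling of $(X,\alpha)\sim\mu\otimes\nu_{\rm two}$ and $(Y,\phi(Y))\sim\Gamma$.

Suppose $Q$ is not mixed, say $|Q\cap\{\phi_1\ge2/3\}|<\kappa\delta^n$; the other case is symmetric. Let $Q'$ be the concentric cube with half the side. Then
$$\mathbb P(X\in Q',\,\alpha=e_1)\ge2\kappa\delta^n,\qquad\mathbb P(Y\in Q,\,\phi_1(Y)\ge2/3)<\kappa\delta^n.$$
So with probability at least $\kappa\delta^n$, we have $X\in Q'$ and the coupled points are at least $\delta/4$ apart. These events are disjoint for different cubes. If at least half of the cubes are not mixed, then $\mathcal W_p\ge\kappa\delta/8$, as required.

Otherwise at least half are mixed. Let $\bar\phi$ be $\phi_1$ truncated to $[1/3,2/3]$. On a mixed cube, the $L^1$ Poincaré inequality gives
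$$\frac{\kappa\delta^n}3\le\inf_{z\in\mathbb R}\int_Q|\bar\phi-z|\le C\delta\int_Q|\nabla\bar\phi|\le C\delta L\,\big|Q\cap\{1/3<\phi_1<2/3\}\big|.$$
Summing over mixed cubes yields $\mu(1/3<\phi_1<2/3)\ge c/(L\delta)$. On this set, $\phi$ is at distance at least $1/3$ from $\{0,e_1\}$. Therefore $\mathcal W_p^p\ge c/(L\delta)\ge cL^{-p/(p+1)}$. ∎

### 4.2 Proofs of Theorems 2.1, 2.2 and 2.3

*Proof of Theorem 2.1.* We may assume $L=\delta^{-1/\gamma_p}$. Let $G$ be given by Lemma 4.1. Then
$$|G|\le CL\delta^{p+1},\qquad L\delta^{p+1}\ge1.\tag{4.3}$$

*Step 1: a discontinuous map.* Round each action to a nearest point of $A_\delta$. For $Q\in\mathcal Q_\delta$, let $\nu_Q$ be the image of $\Gamma|_{Q\times A}$ under the rounded action. It has mass $\mu(Q)$.

Suppose $\mu(Q)>0$. Brenier's theorem [6], for an absolutely continuous source and a finitely supported target, gives a convex function
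$$u_Q(y)=\max_{a\in\operatorname{supp}\nu_Q}\{y\cdot G(a)+c_a\}$$
whose gradient pushes $\mu|_Q$ to $G_\sharp\nu_Q$. For $y\in Q$, let $\psi(y)$ be the first maximizing $a$ in a fixed ordering. Then $G(\psi(y))\in\partial u_Q(y)$ for every $y\in Q$. Since $G$ is injective, $\psi_\sharp(\mu|_Q)=\nu_Q$. On cubes of mass zero, put $\psi=0$.

Matching points with the same cube and the same rounded action gives
$$\mathcal W_p\big((\mathrm{id},\psi)_\sharp\mu,\Gamma\big)\le\sqrt{n+d}\;\delta.\tag{4.4}$$

*Step 2: a Lipschitz envelope.* Put $\lambda=L/\sqrt d$ and
$$\phi_i(y)=\inf_{z\in\mathbb R^n}\{\psi_i(z)+\lambda|y-z|\},\qquad i=1,\dots,d.$$
The map $\phi$ is $A$-valued and $L$-Lipschitz. Define
$$\ell(y)=\max\big\{|\psi(y)-\psi(z)|:\ z\in\mathbb R^n,\ \lambda|y-z|\le|\psi(y)-\psi(z)|\big\}.$$
This function takes finitely many values. Only points $z$ satisfying the constraint can lower the infimum below $\psi_i(y)$. Hence $0\le\psi_i-\phi_i\le\ell\le\sqrt d$.

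*Step 3: the error on one cube.* Fix $Q$ with $\mu(Q)>0$. Let $Q^\circ$ be the set of its points at distance more than $2d/L$ from $\partial Q$. By (4.3),
$$|Q\setminus Q^\circ|\le C\delta^{n-1}/L\le C\delta^{n+p}.$$

For $y\in Q^\circ$ with $\ell(y)>0$, put $\varrho(y)=\ell(y)/\lambda$ and $B_y=B(y,2\varrho(y))\subset Q$. There is $z\in B(y,\varrho(y))$ with $|\psi(y)-\psi(z)|=\ell(y)$. Lemmas 4.1 and 4.2 give
$$\Delta u_Q(B_y)\ge c\,\varrho(y)^{n-1}\ell(y)^{p+1}.\tag{4.5}$$

Select such points $y_1,y_2,\dots$ greedily. At each step, maximize $\ell(y)$ among the points whose ball $B_y$ misses the balls already chosen. The procedure stops, since the radii are bounded below.

Every $y\in Q^\circ$ with $\ell(y)>0$ has $B_y\cap B_{y_j}\ne\emptyset$ for some $j$. For the first such $j$ we have $\ell(y)\le\ell(y_j)$, and so $y\in B(y_j,4\varrho(y_j))$. By (4.5) and disjointness,
$$\int_{Q^\circ}|\phi-\psi|^pdy\le C\sum_j\ell(y_j)^p\varrho(y_j)^n=\frac C\lambda\sum_j\ell(y_j)^{p+1}\varrho(y_j)^{n-1}\le\frac CL\,\Delta u_Q(Q).$$

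Take a smooth $\chi\ge\mathbf 1_Q$, supported in the concentric cube of side $3\delta$, with $|\nabla\chi|\le C/\delta$. By (4.3),
$$\Delta u_Q(Q)\le-\int\nabla\chi\cdot\nabla u_Q\le C\delta^{n-1}\max|G|\le CL\delta^{n+p}.$$
Thus $\int_Q|\phi-\psi|^pdy\le C\delta^{n+p}$. Multiplying by $\|\rho\|_{L^\infty(Q)}$ and summing over $Q$ gives
$$\int|\phi-\psi|^pd\mu\le CK_\delta(\mu)\delta^p.$$
Together with (4.4), this proves the theorem. ∎

*Proof of Theorem 2.2.* Put $\varsigma(s,x)=\sigma(s,x,\Gamma_s^\varphi)$. It satisfies the conditions stated before Lemma 4.3. Let $X^1$ be the state under $\varphi$, with drift process $\beta^1$. Let $X$ be the state under $\alpha$, with drift process $\beta^2$. On the space of $X$, solve
$$dX_s^2=\beta_s^2ds+\varsigma(s,X_s^2)dW_s,\qquad X_0^2=X_0.$$
The Itô isometry and Gronwall's lemma give
$$\sup_{s\le t}\|X_s-X_s^2\|_2\le C\|w\|_{L^2(0,t)}.$$
Since $b$ is Lipschitz, the function $\omega$ of Lemma 4.4 satisfies $\omega(s)\le Cw(s)+\|X_s-X_s^2\|_2$. Lemma 4.4 and the triangle inequality now give (2.2). ∎

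*Proof of Theorem 2.3.* Since $b$, $\sigma$ and $A$ are bounded, every state flow satisfies $\mathcal W_2(\mu_s,\mu_t)\le C\sqrt{|t-s|}$, and the quantity to be estimated is at most $C$ for any policy. We may therefore assume $L^{-\gamma_p}\le1/2$. Choose a dyadic $\delta\le1/2$ with $L^{-\gamma_p}\le\delta<2L^{-\gamma_p}$.

*Step 1: a density bound.* We use Aronson's estimate [3]; see also [14]. Consider a diffusion with bounded measurable drift and bounded, Lipschitz, uniformly elliptic volatility. Its transition density is at most $Ct^{-n/2}\exp(-|x-y|^2/(Ct))$ for $0<t\le T$. The constant depends on the drift only through its bound.

This applies to the state under any policy, with a constant independent of $L$. For $t\ge\delta^2$,
$$\sup_x\ \delta^n\sum_{Q\in\mathcal Q_\delta}\ \sup_{y\in Q}\ t^{-n/2}e^{-|x-y|^2/(Ct)}\le C'.$$
Integrating against $\mu_0(dx)$ gives
$$K_\delta(\mu_t^\varphi)\le C\qquad\text{for all }\varphi\in\mathscr P_L\text{ and }t\in[\delta^2,T].\tag{4.6}$$

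*Step 2: the time grid.* The map $s\mapsto\Gamma_s^\alpha$ is bounded and Borel, with values in a separable metric space. By Lusin's theorem, it is uniformly continuous on a compact set of almost full measure. Hence there are a uniform grid $t_k=kh$ of $[0,T]$ with $h\le(\delta/L)^2$, and times $s_k\in[t_k,t_{k+1})$, such that
$$\|e\|_{L^3(0,T)}\le\delta,\qquad\text{where } e(s):=\mathcal W_p(\Gamma_s^\alpha,\Gamma_{s_k}^\alpha)\text{ for }s\in[t_k,t_{k+1}).$$

*Step 3: the policy.* We construct $\varphi$ one interval at a time. Suppose it is defined up to $t_k$, so that $\mu_{t_k}^\varphi$ is known. If $t_k<\delta^2$, put $\phi^k=0$.

Otherwise, glue $\Gamma^\alpha_{s_k}$ to an optimal coupling of $\mu_{s_k}^\alpha$ and $\mu_{t_k}^\varphi$, keeping the action unchanged. This gives a law $\widehat\Gamma^k$ with first marginal $\mu_{t_k}^\varphi$ and
$$\mathcal W_p(\widehat\Gamma^k,\Gamma_{s_k}^\alpha)\le\mathcal W_p(\mu_{t_k}^\varphi,\mu_{s_k}^\alpha).$$
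By Theorem 2.1 and (4.6), there is an $L$-Lipschitz map $\phi^k:\mathbb R^n\to A$ with
$$\mathcal W_p\big((\mathrm{id},\phi^k)_\sharp\mu_{t_k}^\varphi,\widehat\Gamma^k\big)\le C\delta.$$

On $[t_k,t_k+\delta^2h]$, let $\varphi(t,\cdot)$ interpolate linearly from $\phi^{k-1}$ to $\phi^k$, where $\phi^{-1}=0$. On the rest of $[t_k,t_{k+1}]$, let it equal $\phi^k$. Since $A$ is convex, $\varphi\in\mathscr P_L$.

Let $\mathcal I$ be the union of the interpolation intervals and the grid intervals with $t_k<\delta^2$. Then $|\mathcal I|\le(T+2)\delta^2$.

*Step 4: closing the estimate.* Put $w_0(s)=\mathcal W_p(\mu_s^\varphi,\mu_s^\alpha)$ and $w(s)=\mathcal W_p(\Gamma_s^\varphi,\Gamma_s^\alpha)$. For $s\in[t_k,t_{k+1})\setminus\mathcal I$, pass from $\Gamma_s^\varphi$ to $\Gamma_s^\alpha$ through $(\mathrm{id},\phi^k)_\sharp\mu_{t_k}^\varphi$, $\widehat\Gamma^k$ and $\Gamma_{s_k}^\alpha$. This gives
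$$w(s)\le C(1+L)\sqrt h+C\delta+\big(C\sqrt h+w_0(s)+e(s)\big)+e(s).$$
For every $s$ we also have $w(s)\le w_0(s)+\sqrt d$. By the choice of $h$, almost everywhere on $[0,T]$,
$$w\le w_0+C\delta+2e+\sqrt d\,\mathbf 1_{\mathcal I}.\tag{4.7}$$

Insert (4.7) into (2.2). The indicator contributes at most $C|\mathcal I|^{1/2}\le C\delta$ to each term. For the remaining part, use Hölder's inequality and the fact that $s\mapsto(t-s)^{-1/2}$ lies in $L^{3/2}(0,t)$. We obtain
$$w_0(t)\le C\delta+C\Big(\int_0^tw_0(s)^3ds\Big)^{1/3}.$$
Gronwall's lemma applied to $w_0^3$ gives $\sup w_0\le C\delta$. Then (4.7) gives $\|w\|_{L^2(0,T)}\le C\delta$. ∎

### 4.3 Proofs of Theorems 3.1, 3.2, 3.3 and 3.4

*Proof of Theorem 3.1.* Feedback controls are admissible, so $V_L\le V^*$. The maps $\Gamma\mapsto\int r(t,\cdot,\cdot,\Gamma)\,d\Gamma$ and $\mu\mapsto\int g(\cdot,\mu)\,d\mu$ are $C$-Lipschitz for $\mathcal W_p$. For any admissible $\alpha$, the policy of Theorem 2.3 therefore satisfies $J(\varphi)\ge J(\alpha)-CL^{-\gamma_p}$. Take the supremum over $\alpha$. ∎

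*Proof of Theorem 3.2.* Let $\varphi\in\mathscr P_L$. At each time $t$, apply Lemma 4.5 to $\phi=\varphi(t,\cdot,\mu_t)$. It gives $\mathcal W_p(\Gamma_t^\varphi,\mu_t\otimes\nu_p)\ge cL^{-\gamma_p}$. Integrate in $t$ and recall that $V^*=0$. ∎

*Proof of Theorem 3.3.* Write $\mathsf d=\mathcal W_2(\Gamma,\mu_t\otimes\nu_2)$. If $\mathcal W_2(\Gamma,\Gamma')=z$, the expression in (3.3) is at most $(\mathsf d+z)^2-2z^2\le2\mathsf d^2$. It equals $\mathsf d^2$ at $\Gamma'=\Gamma$. Hence
$$\mathsf d^2\le F_t(\Gamma)\le2\mathsf d^2.\tag{4.8}$$
The same computation restricts the supremum to $z\le2\mathsf d$. So $F_t(\Gamma)$ is locally Lipschitz in the pair $(\Gamma,\mu_t\otimes\nu_2)$, and is continuous in $(t,\Gamma)$.

For differentiability we use the regularization argument of Lasry and Lions [13]. On an atomless probability space, the $L^2$ distance from $Z$ to the set of random variables with law $\Gamma'$ equals $\mathcal W_2(\mathbb P_Z,\Gamma')$. Let $\mathcal S$ be the set of random variables with law $\mu_t\otimes\nu_2$. The lift of $F_t$ is then
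$$\widetilde F(Z)=\sup_{Z'}\big\{\operatorname{dist}(Z',\mathcal S)^2-2\|Z-Z'\|_2^2\big\}.$$
The function $\widetilde F+2\|\cdot\|_2^2$ is a supremum of affine functions, so it is convex. Also,
$$\widetilde F(Z)-2\|Z\|_2^2=\sup_{Z'}\big\{\operatorname{dist}(Z',\mathcal S)^2-\|Z'\|_2^2-\|Z'-2Z\|_2^2\big\}.$$
The function $\operatorname{dist}(\cdot,\mathcal S)^2-\|\cdot\|_2^2$ is an infimum of affine functions. The expression in braces is thus jointly concave in $(Z,Z')$, and its supremum over $Z'$ is concave in $Z$. A continuous function on a Hilbert space with these convexity and concavity properties is Fréchet differentiable, with a 4-Lipschitz gradient [13].

Finally, (4.8) and the randomized control of Section 3.2 give $V^*=0$. The lower bound follows from (4.8) and Lemma 4.5. The upper bound follows from (4.8) and Theorem 2.3, applied to that control with $p=2$. ∎

*Proof of Theorem 3.4.* Fix $t$. An arrangement of $N$ hyperplanes divides $\mathbb R^n$ into at most $\sum_{i\le n}\binom Ni\le(N+1)^n$ regions. By induction on the layers, $\mathbb R^n$ is covered by at most $P=(N+1)^{nD}$ closed polyhedra, on each of which the network is affine.

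The projection either leaves the output unchanged or sends it to $\partial A$. So the graph of $\varphi(t,\cdot,\mu_t)$ lies in the union of $\mathbb R^n\times\partial A$ and $P$ affine subspaces of dimension $n$. In the notation of the proof of Lemma 4.5,
$$|U_\varepsilon|\le2d\varepsilon+CP\varepsilon^d.$$
Apply (4.2) with $\varepsilon=cP^{-1/d}$ and integrate in $t$. ∎

## References

[1] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.

[2] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[3] D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 1968.

[4] M. Badger and K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.

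[5] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

[6] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

[7] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088, 2024.

[8] Z. Cheng, X. Guo, H. Pham and Y. Zhang. Actor-critic learning for extended mean field control with deterministic policies. arXiv:2607.11005, 2026.

[9] S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. *J. Funct. Anal.* 287, 2024.

[10] M. F. Djete. Extended mean field control problem: a propagation of chaos result. *Electron. J. Probab.* 27, 2022.

[11] M. F. Djete. Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls. *ESAIM Control Optim. Calc. Var.* 29, 2023.

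[12] M. Ehler, M. Gräf, S. Neumayer and G. Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. *Found. Comput. Math.* 21, 2021.

[13] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.

[14] S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272, 2021.

[15] S. C. Milne. Peano curves and smoothness of functions. *Adv. Math.* 35, 1980.

[16] M. Motte and H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. *Ann. Appl. Probab.* 32, 2022.

[17] S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

[18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.

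[19] H. Pham and X. Wei. Bellman equation and viscosity solutions for mean-field stochastic control problem. *ESAIM Control Optim. Calc. Var.* 24, 2018.

[20] A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.

[21] A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[22] E. V. Shchepin. On surfaces, that fill the space. arXiv:2610.36766, 2026.

[23] E. Tanguy, A. Desolneux and J. Delon. Constrained approximate optimal transport maps. arXiv:2407.13445, 2024.

[24] F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39, 2011.

[25] Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353, 2021.
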